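# A Determinant Proof of the Identification Criterion for a Massive Number of Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $A_n$ known distributions generates one i.i.d. sequence of length $n$, and the assignment of distributions to sequences is to be recovered. Shahi, Tuninetti and Devroye state that this can be done reliably if and only if $\sum_{i<j}e^{-2nB(P_i,P_j)}\to0$, where $B$ is the Bhattacharyya distance. We bound the probability of error from above by traces and from below by one determinant. Sufficiency follows exactly as stated. Necessity is false as stated, even on a binary alphabet. We prove it with each term divided by $(1+nB(P_i,P_j))^3$, which restores the equivalence for error exponents and for the required blocklength to first order.

## I. Introduction

In hypothesis testing, one sequence is attributed to one of several distributions. In the identification problem, several sequences are attributed at once, and no distribution may be used twice. For a fixed number of distributions, Ahlswede and Haroutunian [1] studied the trade-offs among the error exponents, and Unnikrishnan [2] found asymptotically optimal tests with a rejection option.

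Shahi, Tuninetti and Devroye [3] allowed the number $A_n$ of distributions to grow with the blocklength. Their Theorem 1, which reappears in [4], asserts that the probability of error vanishes if and only if

$$\sum_{1\le i<j\le A_n}e^{-2nB(P_i,P_j)}\to0. \tag{1}$$

For sufficiency they reduce errors to cycles, and control the cycles with a graph inequality obtained by an intricate grouping of monomials. For necessity they estimate the probability of exchanging two sequences by the method of types. They then bound the joint probability of two exchanges and apply the second moment method together with the graph inequality.

In the related problem of database alignment, Cullina, Mittal and Kiyavash [5] control cycles more simply, by traces and a comparison of norms of singular values. Their converse again combines a large deviation estimate with a second moment computation over exchanges. So does the recent exchange converse of Wang and Hu [6].

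The converse in [3] has a gap. The probability of an exchange is computed only up to a subexponential factor, and is then used as though it were exact. This factor matters, and **the "only if" half of the theorem is false as stated**. We therefore prove the "if" half in full and the "only if" half in a corrected form.

**Contributions.**

1. We prove the sufficiency of (1) in a few lines. The argument joins the cycle reduction of [3] to the norm comparison used in [5], and needs no graph inequality.
2. We prove the converse from one pointwise inequality, whose integral is a determinant. No large deviation estimate and no correlation between error events is needed. The bound holds for every blocklength, alphabet and number of distributions.
3. We give a counterexample to the necessity of (1). We also show that, when alphabets may grow, no condition on the Bhattacharyya distances alone is both necessary and sufficient.

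The converse uses three classical ideas: replacing a distribution by the region under its graph, as in slice sampling [7]; detecting matchings by a determinant [8]; and Andréief's identity [9]. We are not aware of an earlier use of them to bound this probability of error.

## II. Notation

Logarithms are natural, and $S_A$ is the set of permutations of $\{1,\dots,A\}$. For distributions $P,Q$ on a finite alphabet $\mathcal X$,
$$B(P,Q)=-\log\sum_{a\in\mathcal X}\sqrt{P(a)Q(a)}\in[0,\infty].$$
Given $P_1,\dots,P_A$, we write $Q_i=P_i^n$ for the product distribution on $\mathcal X^n$, and
$$B_{ij}=B(P_i,P_j),\qquad w_{ij}=\sum_{y\in\mathcal X^n}\sqrt{Q_i(y)Q_j(y)}=e^{-nB_{ij}}.$$
For a real symmetric matrix $M$, we write $\|M\|^2$ for the sum of its squared entries. This is also the sum of its squared eigenvalues.

## III. Problem formulation

A permutation $\Sigma$ is drawn uniformly from $S_A$. Given $\Sigma=\sigma$, the observed sequences $X=(X_1,\dots,X_A)$ have distribution $Q_\sigma(x)=\prod_kQ_{\sigma_k}(x_k)$. The maximum likelihood (ML) decoder minimizes the probability of error in recovering $\Sigma$, and this minimum $P_e^{(n)}$ satisfies

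$$1-P_e^{(n)}=\frac1{A!}\sum_x\max_\sigma Q_\sigma(x). \tag{2}$$

The number $A=A_n$, the distributions and the alphabet may all depend on $n$. The family is *identifiable* if $P_e^{(n)}\to0$. Put
$$U_n=\sum_{i<j}e^{-2nB_{ij}},\qquad L_n=\sum_{i<j}\frac{e^{-2nB_{ij}}}{(1+nB_{ij})^3},$$
where pairs with $B_{ij}=\infty$ contribute zero.

**Theorem 1.** *For every $n$ and all $P_1,\dots,P_A$,*
$$\frac{L_n}{2(L_n+12\pi)}\le P_e^{(n)}\le4U_n.$$
*In particular, $U_n\to0$ is sufficient for identifiability, and $L_n\to0$ is necessary.*

The two bounds are proved in the next two subsections.

### A. Upper bound on the probability of error

Let $\Lambda_\sigma=Q_\sigma(X)/Q_\Sigma(X)$. The ML decoder errs only if $\Lambda_\sigma\ge1$ for some $\sigma\ne\Sigma$. The probability of this event is the same for every value of $\Sigma$, so we take $\Sigma$ to be the identity.

The ratio $\Lambda_\sigma$ is the product of the ratios $\Lambda_c$ over the cycles $c$ of $\sigma$. An error therefore forces $\Lambda_c\ge1$ for some single cycle $c=(i_1\,\dots\,i_r)$ with $r\ge2$. By Markov's inequality and independence,
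$$\mathbb P[\Lambda_c\ge1]\le\mathbb E\sqrt{\Lambda_c}=w_{i_1i_2}w_{i_2i_3}\cdots w_{i_ri_1}.$$

Let $W$ have off-diagonal entries $w_{ij}$ and zero diagonal, and put $s=\|W\|=\sqrt{2U_n}$. Each cycle of length $r$ supplies $r$ of the nonnegative terms of $\operatorname{tr}W^r$, one for each starting point. The eigenvalues of $W$ satisfy $\sum_k\lambda_k^2=s^2$, so $\operatorname{tr}W^r\le s^r$ for $r\ge2$. If $U_n\le1/4$, the union bound gives
$$P_e^{(n)}\le\sum_{r\ge2}\frac{\operatorname{tr}W^r}{r}\le\frac{s^2}{2(1-s)}=\frac{U_n}{1-\sqrt{2U_n}}\le4U_n.$$
If $U_n>1/4$, the bound is trivial.

### B. Lower bound on the probability of error

Fix real numbers $u_1,\dots,u_A$, to be chosen later. Give $\mathcal X^n\times(0,\infty)$ the product of counting measure and Lebesgue measure, and let
$$R_i=\{(y,h):0<h\le e^{2u_i}Q_i(y)\}.$$
This region has measure $|R_i|=e^{2u_i}$. Let $G$ be the Gram matrix of the normalized indicators of these regions:

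$$G_{ij}=\frac{|R_i\cap R_j|}{\sqrt{|R_i||R_j|}}=\sum_y\min\{e^{u_i-u_j}Q_i(y),\,e^{u_j-u_i}Q_j(y)\}. \tag{3}$$

It is positive semidefinite and has unit diagonal.

**Lemma 1.** *For every choice of the $u_i$, with $F=\sum_{i<j}G_{ij}^2$,*
$$1-2P_e^{(n)}\le\det G\le\frac1{1+F/3}.$$

*Proof.* Let $f_\sigma$ be the indicator of $R_{\sigma_1}\times\dots\times R_{\sigma_A}$. This set has measure $V=\prod_i|R_i|$, whatever $\sigma$ is. At every point,

$$2\max_\sigma f_\sigma\le\sum_\sigma f_\sigma+\Big(\sum_\sigma\operatorname{sgn}(\sigma)f_\sigma\Big)^2. \tag{4}$$

Indeed, if exactly one $f_\sigma$ equals $1$, both sides are $2$. If several do, the first sum is already at least $2$. If none does, both sides vanish.

We integrate (4). For a fixed $x=(x_1,\dots,x_A)$, the integral of $f_\sigma$ over the heights is $VQ_\sigma(x)$. By (2), the integral of the left side is thus at least $2A!\,V(1-P_e^{(n)})$. The first term on the right integrates to $A!\,V$. Expanding the square shows that the second integrates to
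$$\sum_{\sigma,\tau}\operatorname{sgn}(\sigma)\operatorname{sgn}(\tau)\prod_k|R_{\sigma_k}\cap R_{\tau_k}|=A!\det\big[\,|R_i\cap R_j|\,\big]=A!\,V\det G.$$
Hence $2(1-P_e^{(n)})\le1+\det G$, which is the first inequality.

For the second, write the eigenvalues of $G$ as $1+\lambda_k\ge0$. Then $\sum_k\lambda_k=0$ and $\sum_k\lambda_k^2=\|G-I\|^2=2F$. For every real $\lambda$, Taylor's theorem gives
$$e^\lambda\ge1+\lambda+\frac{\lambda^2}2+\frac{\lambda^3}6\ge(1+\lambda)\Big(1+\frac{\lambda^2}6\Big).$$
Multiplying over $k$ yields $1\ge\det G\cdot\prod_k(1+\lambda_k^2/6)\ge(1+F/3)\det G$. ∎

It remains to make $F$ large, and a random choice of the $u_i$ does so. Fix a pair $i<j$ with $B_{ij}<\infty$. By (3), $G_{ij}=g(u_i-u_j)$, where
$$g(v)=\sum_y\min\{e^vQ_i(y),\,e^{-v}Q_j(y)\}\le e^{-|v|}.$$
Since $\int_{\mathbb R}\min\{ae^v,be^{-v}\}\,dv=2\sqrt{ab}$ for $a,b\ge0$, the integral of $g$ is exactly $2w_{ij}$. Put $T=1+nB_{ij}$. The range $|v|>T$ contributes at most $2e^{-T}<w_{ij}$ to this integral, so by Cauchy–Schwarz,
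$$\int_{-T}^Tg^2\ge\frac1{2T}\Big(\int_{-T}^Tg\Big)^2\ge\frac{w_{ij}^2}{2T}.$$

Now take the $u_i$ to be independent Cauchy variables of scale $1/2$. Then $u_i-u_j$ has density $1/(\pi(1+v^2))$, which is at least $1/(2\pi T^2)$ on $[-T,T]$. Therefore
$$\mathbb E\,G_{ij}^2\ge\frac{w_{ij}^2}{4\pi(1+nB_{ij})^3}.$$
Summing over the pairs shows that some choice of the $u_i$ has $F\ge L_n/(4\pi)$. For that choice, Lemma 1 gives
$$P_e^{(n)}\ge\frac{F}{2(F+3)}\ge\frac{L_n}{2(L_n+12\pi)}.$$
This completes the proof of Theorem 1. ∎

### C. How closely the bounds match

On the exponential scale at which [3] estimates its error events, the criterion (1) is exact.

**Corollary 1.**

*(a) A family is identifiable from $\lceil(1+\varepsilon)n\rceil$ samples per sequence for every $\varepsilon>0$ if and only if $\sum_{i<j}e^{-2(1+\varepsilon)nB_{ij}}\to0$ for every $\varepsilon>0$.*

*(b) If $\log A_n=O(n)$, then*
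$$\liminf_n\Big(-\frac1n\log P_e^{(n)}\Big)=\max\Big\{0,\ \liminf_n\Big(-\frac1n\log U_n\Big)\Big\}.$$
*In particular, the probability of error decays exponentially if and only if the sum in (1) does.*

*Proof.* (a) Apply Theorem 1 with blocklength $n'=\lceil(1+\varepsilon)n\rceil$. The upper bound gives the "if" part. Conversely, $(1+t)^3\le C_\varepsilon e^{2\varepsilon t}$ for $t\ge0$, so identifiability and the lower bound give $\sum_{i<j}e^{-2(1+\varepsilon)n'B_{ij}}\to0$. For large $n$ we have $(1+\varepsilon)n'\le(1+\varepsilon)^3n$, and $\varepsilon$ is arbitrary.

(b) The bound $P_e^{(n)}\le\min\{1,4U_n\}$ gives "$\ge$". For the reverse, fix $\gamma>0$ and suppose that $U_n\ge e^{-\gamma n}$ for infinitely many $n$. Pairs with $w_{ij}^2<U_n/A_n^2$ contribute at most $U_n/2$ to $U_n$. For these $n$, every other pair has $nB_{ij}\le\log(A_n/\sqrt{U_n})=O(n)$. Thus $L_n\ge c\,n^{-3}e^{-\gamma n}$ for some constant $c>0$, and Theorem 1 shows that the left side is at most $\gamma$. ∎

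Some correction to (1) is nevertheless unavoidable, as the following result shows. Its proof is in the Appendix.

**Proposition 1.**

*(a) There are a fixed sequence $P_1,P_2,\dots$ of distinct distributions on $\{0,1\}$ and a nondecreasing $A_n\to\infty$ such that $\{P_1,\dots,P_{A_n}\}$ is identifiable, although $U_n\ge1$ for every $n$.*

*(b) There are two families on growing alphabets, with the same exponentially large $A_n$ and the same distances $B_{ij}$, of which exactly one is identifiable.*

## IV. Conclusion

Condition (1) is sufficient for identifiability by a trace bound. A determinant bound shows that it becomes necessary once each term is divided by $(1+nB_{ij})^3$. This divisor cannot be removed altogether, though we do not claim that the power $3$ is optimal. It affects neither the error exponent nor, to first order, the required blocklength.

## Appendix

We prove Proposition 1. Both parts rest on the polynomial prefactor in a binomial tail, of the kind found by Bahadur and Ranga Rao [10]. We first derive the estimate that we need.

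Let $1/5\le q<p\le4/5$, and let $K\sim\mathrm{Bin}(n,p)$ and $K'\sim\mathrm{Bin}(n,q)$ be independent. Put
$$\rho=\sqrt{pq}+\sqrt{(1-p)(1-q)},\qquad\kappa=\sqrt{\frac{p(1-q)}{q(1-p)}}>1.$$
Let $b$ be the probability mass function of $\mathrm{Bin}(n,\sqrt{pq}/\rho)$. Its parameter lies in $[q,p]$, so Stirling's formula gives $\max_kb(k)\le C/\sqrt n$ with $C$ absolute. Direct substitution shows that
$$\mathbb P[K=k,\,K'=k']=\rho^{2n}b(k)b(k')\kappa^{k-k'}.$$
Summing first over $k\le k'$ and then over $k'$, we obtain

$$\mathbb P[K\le K']\le\frac{C\rho^{2n}}{\sqrt n\,(1-1/\kappa)}. \tag{5}$$

*Part (a).* Let $P_i$ be Bernoulli with parameter $\sin^2\theta_i$, where $\theta_i=\frac\pi4+\frac1{4i}$. These parameters decrease and lie in $(1/2,3/4)$. Put
$$\delta_i=\theta_i-\theta_{i+1}=\frac1{4i(i+1)}\le\frac18.$$
For the pair $P_i,P_{i+1}$ we have $\rho=\cos\delta_i$ and $\kappa=\tan\theta_i/\tan\theta_{i+1}$. The derivative of $\log\tan\theta$ is at least $2$, so $1-1/\kappa\ge1-e^{-2\delta_i}\ge\delta_i$.

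Let $A_n$ be the least $A$ with $\sum_{i<A}\cos^{2n}\delta_i\ge1$. It exists because $\delta_i\to0$. It is nondecreasing and tends to infinity because each term decreases to zero with $n$. By its definition,
$$U_n\ge1\qquad\text{and}\qquad\sum_{i<A_n}\cos^{2n}\delta_i\le2.$$

Consider the decoder that ranks the sequences by their numbers of ones. It can fail only if, for some $i<A_n$, the sequence from $P_i$ has no more ones than the sequence from $P_{i+1}$. With $\delta=\delta_{A_n-1}$, the bound (5) gives
$$P_e^{(n)}\le\sum_{i<A_n}\frac{C\cos^{2n}\delta_i}{\sqrt n\,\delta_i}\le\frac{2C}{\sqrt n\,\delta}.$$
The $\lfloor A_n/2\rfloor$ indices with $A_n/2\le i<A_n$ satisfy $\delta_i\le4\delta$. Since $\cos t\ge e^{-t^2}$ on $[0,1/8]$, it follows that $\lfloor A_n/2\rfloor e^{-32n\delta^2}\le2$. Hence $n\delta^2\to\infty$ and $P_e^{(n)}\to0$.

*Part (b).* Take $m=\lceil(5/4)^{2n}\rceil$ disjoint blocks of six letters, and place one pair of distributions on each block.

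- In the first family, the pair is $(4/5,1/5)$ and $(1/5,4/5)$ on two letters of the block.
- In the second family, one distribution is uniform on letters $1,\dots,5$ and the other on letters $2,\dots,6$.

In both families, $w_{ij}=(4/5)^n$ within a pair and $w_{ij}=0$ otherwise.

In the first family, every sequence reveals its block. Comparing counts within each block and applying (5) with $\rho=4/5$ and $\kappa=4$ gives
$$P_e^{(n)}=O\big(m(4/5)^{2n}/\sqrt n\big)=O(n^{-1/2}).$$
In the second family, take all $u_i=0$ in (3). Then $G_{ij}=w_{ij}$, so $F=m(4/5)^{2n}\ge1$, and Lemma 1 gives $P_e^{(n)}\ge1/8$ for every $n$. ∎
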